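# Budgeted Sequence Submodular Maximization: Exact Thresholds on Multitrees and Asymptotically Optimal Ratios on All DAGs

Claude

*Autonomous unpublished manuscript*

## Abstract

Budgeted sequence submodular maximization (BSSM) asks for an affordable sequence of items that maximizes a monotone submodular function of the edges it induces in a directed graph. Its published guarantee decays exponentially with the number of affordable items. We determine the optimal ratio on multitrees, the directed acyclic graphs (DAGs) with at most one directed path between any two items. For every fixed degree $d$, a randomized polynomial-time algorithm with a value oracle for the edge function achieves $1-e^{-\gamma_d}-\epsilon$, while achieving $1-e^{-\gamma_d}+\epsilon$ is NP-hard. The constant $\gamma_d$ is the value of an extremal problem for Poisson branching processes. For forests it is the supremum of expected height divided by expected size, and the threshold lies between $0.350$ and $0.366$. For coverage utilities and every fixed degree, we also determine the threshold on DAGs without shortcut edges. On arbitrary DAGs, a deterministic algorithm achieves $1-\exp(-d^{-d/(d-1)})-\epsilon$ for every monotone submodular utility. Unless P = NP, this is optimal up to a factor $1-O(\log d/d)$.

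## 1 Introduction

In recommendation and curriculum design, the benefit of an item often depends on what precedes it. Tschiatschek et al. [2017] model this with a directed graph on the items. A sequence induces the edges whose endpoints it contains in the right order, and its utility is a monotone submodular function of those edges. For unit costs, they obtain the ratio $1-e^{-1/(2d)}$ on DAGs of degree $d$.

Chen et al. [2022] introduced BSSM by giving the items different costs. Their algorithms GBM and POBM guarantee $\frac{1-1/e}{4k+2}(4k)^{-k}$ on DAGs, where $k$ is the budget divided by the smallest cost, rounded down. They prove NP-hardness but no hardness of approximation. This leaves the basic question about the model open: how well can it be approximated? For submodular *set* functions, the answer is $1-1/e$ with or without costs.

Costs matter more for sequences. Consider a catalog in which a long core course leads to many short electives, and each elective leads to many shorter labs. A core course pays off only if its electives are chosen well, and an elective only if its labs are. Each choice can be a hard coverage problem, in which an efficient algorithm does no better than sampling the optimal choices with replacement. Nested sampling with replacement is a branching process. We show that on forests, and more generally on multitrees, this process describes the power of efficient algorithms exactly.

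Our contributions are as follows. The algorithms use a value oracle for the edge function, and the first two results assume a fixed degree and allow randomization.

1. We determine the threshold $1-e^{-\gamma_d}$ on multitrees of degree $d$, for arbitrary costs and arbitrary monotone submodular utilities (Theorems 1 and 3).
2. We determine the threshold $1-e^{-\gamma'_d}$ on DAGs of degree $d$ without shortcut edges, for coverage utilities (Theorems 1 and 4). These utilities include all those in the experiments of Chen et al.
3. We give a budget-independent guarantee on all DAGs (Theorem 2). Unless P = NP, the reciprocal of the best ratio there lies between $d+1$ and $d+\ln d+O(1)$. We do not close this gap for $d\ge2$.

All proofs are in the Appendix.

## 2 Related Works

**Sequence Submodular Maximization.** For unit costs, Mitrovic et al. [2018; 2019] extended the greedy guarantee to graphs with cycles, reaching $1/(2d+1)$. They also observed that the problem contains densest $k$-subgraph. Qian et al. [2018] applied Pareto optimization. We know of no published bound for non-uniform costs beyond that of Chen et al. Lee and Manurangsi [2024] study the related question of degree dependence for binary constraint satisfaction.

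**Submodular Optimization with Non-uniform Costs.** Greedy selection with partial enumeration achieves $1-1/e$ under a knapsack constraint [Khuller *et al.*, 1999; Sviridenko, 2004], which is optimal [Feige, 1998]. We use this scheme as an outer loop. Our gradient method draws on non-oblivious search [Filmus and Ward, 2014] and on reductions to online linear optimization [Pedramfar and Aggarwal, 2024]. Concavity of one-level Poisson rounding is due to Dughmi et al. [2011]. The new ingredient is a linear inequality that handles all generations of a branching process without loss.

**Covering Problems on Trees.** Recursive greedy algorithms [Charikar *et al.*, 1999; Calinescu and Zelikovsky, 2005] and top-down rounding [Garg *et al.*, 2000] are standard for Steiner problems. Branching processes give integrality gaps there [Halperin *et al.*, 2007], and nested covering instances give hardness [Halperin and Krauthgamer, 2003]. Our reduction combines such nesting with a layered label cover in the style of Dinur et al. [2005], and tracks the exact constant.

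## 3 Problem Formulation

**Definition 1. BSSM** [Chen *et al.*, 2022]. *The input is a directed graph $G=(V,E)$ on $n$ items, possibly with self-cycles, costs $c_v\ge0$, a budget $\Delta$, and a non-negative monotone submodular function $h$ on $2^E$. A sequence $s$ of distinct items induces $E(s)=\{(s_i,s_j)\in E: i\le j\}$. The goal is to maximize $h(E(s))$ subject to $C(s)=\sum_{v\in s}c_v\le\Delta$.*

We assume $h(\emptyset)=0$ and write $h(T\mid F)=h(T\cup F)-h(F)$. In a DAG (ignoring self-cycles), a topological order of a set $S$ induces the set $E[S]$ of all edges inside $S$. We may therefore maximize $f(S)=h(E[S])$ over sets.

We call $h$ a *coverage function* if each edge covers a subset of a finite weighted universe and $h$ is the total weight covered. Modular functions and probabilistic coverage functions are examples.

**Definition 2. Graph Classes.** *Ignore self-cycles. A DAG has degree $d\ge1$ if all in-degrees, or all out-degrees, are at most $d$. It is a multitree if there is at most one directed path between any two items. It is reduced if no edge $(u,v)$ is a shortcut for a longer directed path from $u$ to $v$.*

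Multitrees are reduced, as are DAGs whose edges join consecutive layers. Every DAG of degree 1 is a multitree. An arbitrarily oriented forest can be treated as having degree 1, since orienting it away from its roots does not change $f$.

Throughout, $\varphi(t)=1-e^{-t}$. This function is increasing, concave and subadditive on $t\ge0$.

**Definition 3. Branching Constants.** *Let $r\in\{1,d\}$, $\rho_1=\rho_2=1$, and $\rho_\ell=r$ for $\ell\ge3$. For positive rates $x=(x_1,\dots,x_L)$, put $m_0=1$, $m_\ell=x_1\cdots x_\ell$, and*

$$P_{i,0}=1,\qquad P_{i,\ell}=\varphi(\rho_\ell\,x_{i+1}P_{i+1,\ell-1})\quad(i+\ell\le L),\qquad \alpha_\ell=\frac{P_{0,\ell}}{\rho_1\cdots\rho_\ell},$$

$$\mathrm{val}(x)=\sum_{\ell=1}^L d^{\ell-1}\alpha_\ell,\qquad \mathrm{cost}(x)=\sum_{\ell=0}^L d^\ell m_\ell .$$

*The supremum of $\mathrm{val}(x)/\mathrm{cost}(x)$ over all $L$ and $x$ is $\gamma_d$ for $r=1$, and $\gamma'_d$ for $r=d$.*

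To interpret the case $r=1$, start with one individual and give each member of generation $i-1$ a Poisson$(x_i)$ number of children. Generation $\ell$ has expected size $m_\ell$ and is non-empty with probability $\alpha_\ell$. Thus

$$\gamma_1=\sup_x\ \frac{\mathbb E[\text{height}]}{\mathbb E[\text{size}]}.$$

Since $\varphi(rt)\le r\varphi(t)$ and $\varphi(t)\le t$, we have $\gamma'_d\le\gamma_d\le1/d$.

**Theorem 1.** *Fix $d\ge1$ and $\epsilon>0$. Even for explicitly given coverage functions, it is NP-hard to approximate BSSM within $1-e^{-\gamma_d}+\epsilon$ on multitrees of degree $d$, and within $1-e^{-\gamma'_d}+\epsilon$ on reduced DAGs of degree $d$.*

## 4 The RTG Algorithm

This section presents a recursive threshold greedy algorithm (RTG) for all DAGs, and the outer loop shared by both of our algorithms.

Reversing all edges leaves $f$ unchanged, so assume in-degrees at most $d$. Then replace each self-cycle at $v$ by an edge from $v$ to a new item of cost zero. Both steps preserve the classes of Definition 2.

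A *piece* consists of a root $u$ and an edge set $T$ in which every edge lies on a directed path of $T$ starting at $u$. Its *price* is $c_u+c(T)$, where $c(T)=\sum_{(a,b)\in T}c_b$. The price pays for all items of the piece.

A *$\gamma$-finder* receives an instance and numbers $W,\Delta>0$, with the promise that some $R\subseteq V$ has $C(R)\le\Delta$ and $f(R)\ge W$. It returns a piece with

$$h(T)>\gamma\,\frac W\Delta\,\big(c_u+c(T)\big),$$

in time polynomial in the input size, $h(E)/W$ and $C(V)/\Delta$.

**Lemma 1.** *Consider DAGs, multitrees or reduced DAGs of degree $d$, with general or coverage utilities. For $\gamma\le1$ and fixed $\epsilon>0$, a $\gamma$-finder for the class yields a polynomial-time $(1-e^{-\gamma}-\epsilon)$-approximation for the class.*

To define the finder of RTG, take an integer $M\ge2$. Choose $\eta\in(0,1/M]$ so that $\theta=1+(d-1)\eta$ satisfies $\eta\sum_{i=0}^{M-1}\theta^i=1$. Then $\theta^M=d$. The thresholds are

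$$\tau_i=(1-\epsilon)\frac{W}{d\Delta}(1-\eta)^{i-1}.$$

---

**Algorithm 1:** Grow$(u,k,F)$

**Input:** A root $u$, a number $k$ of passes, an edge set $F$
**Output:** A piece rooted at $u$

1. $T\leftarrow\emptyset$;
2. **for** $i=1,\dots,k$ **do**
3. &emsp;**for** each edge $e=(u,v)$ **do**
4. &emsp;&emsp;$T'\leftarrow\{e\}\cup\text{Grow}(v,\,i-1,\,F\cup T\cup\{e\})$;
5. &emsp;&emsp;**if** $h(T'\mid F\cup T)\ge\tau_i\,c(T')$ **then** $T\leftarrow T\cup T'$;
6. **return** $T$;

---

The finder computes $T=\text{Grow}(u,k,\emptyset)$ for all $u$ and $0\le k\le M$. It returns any result with $h(T)>\tau_{k+1}(c_u+c(T))$.

**Theorem 2.** *For fixed $\epsilon>0$, RTG runs in deterministic polynomial time and achieves $1-\exp(-d^{-d/(d-1)})-\epsilon$ on every DAG of degree $d$, for every monotone submodular $h$. For $d=1$, read $d^{-d/(d-1)}$ as $1/e$.*

Here $d$ may grow with $n$. The finder makes $(nM)^{O(M)}$ oracle calls, and $M$ is bounded in terms of $\epsilon$ alone.

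## 5 The BGA Algorithm

RTG commits to each branch before it builds the next one. To reach the threshold of Theorem 1, we instead optimize a distribution over pieces by branching gradient ascent (BGA).

Fix rates $x=(x_1,\dots,x_L)$. *Pad* the graph by making each item the sink of its own complete $d$-ary in-tree of depth $L$. The new dummy items cost zero, and the new edges add no value.

Fix a root $u$ in the padded graph. Let $\mathcal P$ be the set of directed paths from $u$ with at most $L$ edges, where $u$ also denotes the trivial path. For $p\in\mathcal P$, let $|p|$ be its length, $e_p$ its last edge, $c_p$ the cost of its last item, and $p^-$ the path without $e_p$. Write $p\prec q$ if $p$ is a proper prefix of $q$. The search space is

$$\mathcal K=\{Z\in\mathbb R^{\mathcal P}: Z_u=1,\ 0\le Z_p\le Z_{p^-}\text{ for }p\ne u\}.$$

Put $z_p=Z_p/Z_{p^-}$, with $0/0=0$.

Given $Z$ and rates $y=(y_1,\dots,y_L)$, consider particles whose types are paths. A particle of type $p$ independently has Poisson$(y_{|q|}z_q)$ children of each type $q$ with $q^-=p$. Let $T_p$ be the set of last edges of all types in a process started from one particle of type $p$, including that particle. Define

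$$\Phi(y,Z)=\mathbb E\,h(T_u),\qquad D_q(y,Z)=\mathbb E\,h\Big(T_q\ \Big|\ \bigcup_{p\prec q}T_p\Big),$$

where the sets in the second expression are sampled independently. For $y=x$, the expected price of $T_u$ is at most $\langle b,Z\rangle$, where $b_p=m_{|p|}c_p$.

For general $h$, the search direction averages the marginals $D_q$ along a particular curve from $y=0$ to $y=x$:

$$y_1(t)=t,\qquad y_{i+1}(t)=\max\Big\{0,\ x_{i+1}+\ln\frac{y_i(t)}{x_i}\Big\},\qquad 0\le t\le x_1, \tag{1}$$

with $\ln0=-\infty$. Let $t_\ell=\max\{t:y_\ell(t)=0\}$. The direction is

$$g_q(Z)=\int_{t_{|q|}}^{x_1}e^{t-x_1}D_q(y(t),Z)\,dt. \tag{2}$$

For coverage utilities on reduced DAGs, we use instead

$$g_p(Z)=m_{|p|}D_p(x,Z)-\sum_{q:\,q^-=p}m_{|q|}z_qD_q(x,Z). \tag{3}$$

In both cases, set $g_u=0$.

---

**Algorithm 2:** The BGA finder

**Input:** An instance, $W$, $\Delta$, rates $x$, a number $N$ of iterations, a step size $\zeta$
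**Output:** A piece

1. Pad $G$ and set $\lambda\leftarrow(1-\epsilon)\frac{\mathrm{val}(x)}{\mathrm{cost}(x)}\frac W\Delta$;
2. **for** each root $u$ **do**
3. &emsp;$Z\leftarrow$ any point of $\mathcal K$;
4. &emsp;**repeat** $N$ times:
5. &emsp;&emsp;Draw $N$ samples of $T_u$ with rates $x$;
6. &emsp;&emsp;**if** one has $h(T_u)>\lambda(c_u+c(T_u))$ **then return** it without its dummy edges;
7. &emsp;&emsp;Estimate $g(Z)$ by $\hat g$, using $N$ samples per term;
8. &emsp;&emsp;$Z\leftarrow$ the Euclidean projection of $Z+\zeta(\hat g-\lambda b)$ onto $\mathcal K$;

---

BGA runs this finder, with nearly optimal rates from Definition 3, inside the loop of Lemma 1.

**Theorem 3.** *Fix $d$ and $\epsilon>0$. On multitrees of degree $d$, for every monotone submodular $h$, BGA with direction (2) runs in polynomial time and achieves $1-e^{-\gamma_d}-\epsilon$ with high probability.*

**Theorem 4.** *Fix $d$ and $\epsilon>0$. On reduced DAGs of degree $d$, for every coverage function $h$, BGA with direction (3) runs in polynomial time and achieves $1-e^{-\gamma'_d}-\epsilon$ with high probability.*

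By Theorem 1, both ratios are optimal unless NP $\subseteq$ BPP.

**Remarks.** If $G$ has cycles, fix any order of the items and split the edges into a forward DAG and a backward DAG. By subadditivity, one of them retains half the optimum. Running RTG on both gives half the ratio of Theorem 2 on every directed graph of degree $d$.

## 6 Numerical Study

The polynomials in our running times have large degrees, and we report no experiments. This section evaluates the guarantees.

**Theorem 5.** *We have $0.432\le\gamma_1\le0.455$ and $0.3272\le\gamma_2\le0.336$. For $d\ge3$,*

$$0\ \le\ \frac1{\gamma_d}-\Big(d+\frac{d}{2(d-1)}\Big)\ \le\ \frac{d}{12(d^2-1)}.$$

*Consequently, the threshold $1-e^{-\gamma_d}$ is below $1/(d+1)$ for every $d$, and equals $1/(d+1+O(1/d))$.*

| $d$ | Threshold on multitrees, any costs | RTG on all DAGs, any costs | $1-e^{-1/(2d)}$, unit costs |
|---|---|---|---|
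| 1 | 0.350 to 0.366 | 0.307 | 0.393 |
| 2 | 0.279 to 0.286 | 0.221 | 0.221 |
| 3 | 0.232 to 0.235 | 0.175 | 0.153 |
| 10 | 0.0903 to 0.0904 | 0.0745 | 0.0487 |

Table 1: Our guarantees and that of Tschiatschek et al., for graphs without self-cycles.

For $d=1$, it is NP-hard to match the known unit-cost guarantee once costs are allowed. For $d\ge3$, RTG exceeds that guarantee while allowing arbitrary costs. Since $d^{d/(d-1)}=d+\ln d+o(1)$, Theorems 1, 2 and 5 give the bounds for all DAGs stated in the introduction.

## 7 Conclusion

For every fixed degree, we determined the approximability of BSSM on multitrees, and on reduced DAGs with coverage utilities. Both thresholds are governed by Poisson branching processes. On all DAGs, we obtained a ratio that is asymptotically optimal in the degree. It remains open whether $1-e^{-\gamma'_d}$ can be reached for $d\ge2$ with shortcut edges or with general submodular utilities.

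# 8 Appendix

## 8.1 Proof of Theorem 1

A *$k$-ary label cover* consists of a regular hypergraph $(X,A)$ whose hyperedges are tuples $a=(a_1,\dots,a_k)$ of distinct vertices, alphabets $\Sigma,\Gamma$, and maps $\pi_{a,i}:\Sigma\to\Gamma$. For $i\ne j$, labels $\sigma$ of $a_i$ and $\sigma'$ of $a_j$ *agree on $a$* if $\pi_{a,i}(\sigma)=\pi_{a,j}(\sigma')$. We use the multi-prover system of Feige [1998], in the language of [Barman *et al.*, 2021, Proposition 3.2].

**Lemma 2.** *For fixed $k\ge2$ and $\delta>0$, a 3SAT formula can be converted in polynomial time into a $k$-ary label cover with constant-size alphabets. If the formula is satisfiable, some labeling makes all $k$ labels agree on every hyperedge. Otherwise, under every labeling, at most a $\delta$ fraction of the hyperedges have two agreeing labels.*

In the second case, suppose each vertex has a list of at most $B$ labels. Choosing a random label from each list shows that at most a $B^2\delta$ fraction of the hyperedges have two agreeing listed labels. We call this the *list bound*.

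The next lemma is a product form of Feige's hardness of maximum coverage. We write $\mathrm{vol}$ for uniform probability measure.

**Lemma 3.** *For fixed $\eta\in(0,1)$ there is a constant $\mu$ such that a formula can be converted in polynomial time into an integer $K$ and a family of $\mu K$ subsets of a set $U$, each of volume $1/K$. If the formula is satisfiable, $K$ of the sets partition $U$. Otherwise, for all subsets $Y_S$ of any finite set, indexed by the family,*

$$\mathrm{vol}\Big(\bigcup_S S\times Y_S\Big)\le(1+\eta)\,\varphi\Big(\frac1K\sum_S\mathrm{vol}(Y_S)\Big). \tag{4}$$

**Proof.** Apply Lemma 2. Let $K=|X|$ and $U=A\times[k]^\Gamma$. For each vertex $v$ and label $\sigma$, take the set

$$\{(a,\omega):\ v=a_i\text{ and }\omega(\pi_{a,i}(\sigma))=i\text{ for some }i\}.$$

By regularity its volume is $1/K$. A labeling that agrees everywhere gives a partition.

Suppose the formula is unsatisfiable. A choice of $tK$ sets gives each vertex a list of labels. At most a $kt/B$ fraction of the hyperedges meet a list longer than $B$, and at most a further $B^2\delta$ fraction have two agreeing listed labels. On any other hyperedge, with $j$ listed labels in total, the covered fraction is at most $1-(1-1/k)^j$. The mean of $j$ over all hyperedges is $kt$. By concavity, the covered volume is at most

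$$1-(1-1/k)^{kt}+kt/B+B^2\delta .$$

Choosing $k$, then $B$, then $\delta$ makes this at most $(1+\eta)\varphi(t)$ for $t\in[\eta,1/\eta]$. Outside this interval, the trivial bound $\min\{t,1\}$ suffices, since $\varphi(t)\ge t/(1+t)$. To obtain (4), apply this bound for each value of the second coordinate and use Jensen's inequality. ■

**The construction.** Let $r=1$ for multitrees and $r=d$ for reduced DAGs, and let $\gamma$ be the corresponding constant. We choose constants $H,\eta,B,\delta$ in this order. From one formula, build the set family of Lemma 3 and a separate $d$-ary label cover $(X,A)$ with soundness $\delta$. For $d=1$, use one vertex, one hyperedge and one label instead.

There are layers $j=0,\dots,H$. The *questions* of layer $j$ are

$$Q_j=A^j\times X^{H-j}\ \text{ (multitree case)},\qquad Q_j=A^j\times X\ \text{ (reduced case)}.$$

A *slot* of layer $j$ is a question together with sets $(S_0,\dots,S_j)$ from the family. An *item* is a slot together with a label for each vertex coordinate and a $d$-tuple of pairwise agreeing labels for each hyperedge coordinate. It costs $c_j=1/(|Q_j|K^{j+1})$. The budget is $H+1$.

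An item of layer $j\ge1$ has $d$ parents. To obtain the $i$-th, delete $S_j$ and replace the $j$-th hyperedge by its $i$-th vertex, keeping that vertex's label. In the reduced case, also delete the old vertex coordinate. Edges go from parents to children.

The graph is layered, hence reduced, and its in-degrees are at most $d$. In the multitree case, distinct sequences of parent choices lead to distinct questions, so paths are unique.

A *target* of layer $j\ge1$ is a pair $t=(q,i)\in Q_j\times[d]$. It owns a copy of $U^{j+1}$, weighted uniformly with total weight $1/|Q_j|$. Consider an item with question $q$ and sets $(S_0,\dots,S_j)$. The edge from its $i$-th parent covers $S_0\times\dots\times S_j$ in the copy of $(q,i)$. The total weight is $dH$, and the instance has polynomial size.

Put $N_\ell=d^\ell/(\rho_1\cdots\rho_\ell)$. Paths of length $\ell\ge1$ from items with a given question in $Q_l$ end in edges belonging to at most

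$$N_\ell\,|Q_{l+\ell}|/|Q_l| \tag{5}$$

targets. Indeed, every vertex lies in $d|A|/|X|$ hyperedges. In the multitree case, this gives $(d|A|/|X|)^\ell$ targets. In the reduced case, it gives $d|A|^\ell$ questions, each with one index if $\ell=1$ and $d$ indices otherwise.

**Completeness.** If the formula is satisfiable, choose the items that follow the good labeling and use only sets of the partition. They cost 1 per layer and cover the full weight $dH$.

**Soundness.** Let the formula be unsatisfiable, and fix a feasible set of items.

*Step 1: reduction to a forest.* The edges entering the items of one slot of layer $j$ cover weight at most $dc_j$. By (5), so do the edges leaving them. Emptying a slot therefore loses at most $2dc_j$.

First empty every slot with more than $B$ chosen items. This loses at most $2d(H+1)/B$.

Call a slot of layer $j$ *bad* if one of its items still has two chosen parents. Fix all components of the slot except its $j$-th hyperedge. The possible parent slots are then indexed by $X$, and they give each vertex a list of at most $B$ labels. By the list bound, at most a $B^2\delta$ fraction of the slots are bad. Layer $j$ has $\mu^{j+1}/c_j$ slots, so emptying all bad slots loses at most $2dH\mu^{H+1}B^2\delta$.

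Both losses are made arbitrarily small by the choice of $B$ and $\delta$. The remaining items induce a forest. From now on, items, children and roots refer to this forest, and $l(v)$ is the layer of $v$.

*Step 2: coverage of one target.* Fix a target $t=(q,i)$ of layer $j$. For $l(v)=j$, let $\psi_t(v)=1$ if $v$ has question $q$ and its $i$-th parent is chosen, and $\psi_t(v)=0$ otherwise. For $l(v)>j$, let $\psi_t(v)=0$. For $l(v)<j$, let

$$\psi_t(v)=\varphi\Big(\frac1K\sum_{v'\text{ child of }v}\psi_t(v')\Big).$$

Take $\mathbf S=(S_0,\dots,S_l)$ with $l\le j$. Let $Y(\mathbf S)$ be the union of $S_{l+1}\times\dots\times S_j$ over the layer-$j$ items that extend $\mathbf S$ and have $\psi_t=1$. Let $I(\mathbf S)$ contain the layer-$l$ items with sets $\mathbf S$ and the roots in later layers that extend $\mathbf S$. We claim that

$$\mathrm{vol}(Y(\mathbf S))\le(1+\eta)^{j-l}\sum_{v\in I(\mathbf S)}K^{l-l(v)}\psi_t(v).$$

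This is immediate for $l=j$. For $l<j$, apply (4) to $Y(\mathbf S)=\bigcup_S S\times Y(\mathbf S,S)$ and use induction. The factor $(1+\eta)^{j-l-1}$ moves outside $\varphi$ by concavity. The remaining argument of $\varphi$ is

$$\sum_{v\in I(\mathbf S),\,l(v)=l}\ \frac1K\sum_{v'\text{ child of }v}\psi_t(v')\ +\sum_{v\in I(\mathbf S),\,l(v)>l}K^{l-l(v)}\psi_t(v).$$

Subadditivity and $\varphi(s)\le s$ prove the claim.

Apply (4) once more, to the coordinate $S_0$, and then apply Jensen's inequality over the targets. The utility of the forest is at most

$$(1+\eta)^{H+1}dH\,\varphi\Big(\frac1{dH}\sum_{v\text{ root}}c_v\sum_{\ell\ge1}J_\ell(v)\Big), \tag{6}$$

where

$$J_\ell(v)=\frac{|Q_{l(v)}|}{|Q_{l(v)+\ell}|}\sum_{t\text{ of layer }l(v)+\ell}\psi_t(v).$$

Note that $J_0$ is 0 at roots and 1 elsewhere.

*Step 3: the value of one tree.* For $\ell\ge1$, the count (5) and Jensen's inequality give

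$$J_\ell(v)\le N_\ell\,\varphi\Big(\frac1{N_\ell}\sum_{v'\text{ child of }v}\frac{c_{v'}}{c_v}J_{\ell-1}(v')\Big).$$

Consider a tree with root $v$ and height $L\ge1$. Define $x_1,\dots,x_L$ so that generation $i$ has total cost $c_vd^im_i$. Let $\bar J_{i,\ell}$ be the average of $J_\ell$ over generation $i$. Averaging the last inequality yields

$$\bar J_{i,\ell}\le N_\ell\,\varphi\big(dx_{i+1}\bar J_{i+1,\ell-1}/N_\ell\big).$$

Since $dN_{\ell-1}/N_\ell=\rho_\ell$, induction gives $\bar J_{i,\ell}\le N_\ell P_{i,\ell}$. Thus $J_\ell(v)\le d^\ell\alpha_\ell$ for $\ell\le L$, and $J_\ell(v)=0$ for larger $\ell$. Therefore

$$c_v\sum_{\ell\ge1}J_\ell(v)\le d\,c_v\,\mathrm{val}(x)\le d\gamma\,c_v\,\mathrm{cost}(x).$$

Here $c_v\,\mathrm{cost}(x)$ is the cost of the tree. Summing over the trees bounds (6) by $dH(1+\eta)^{H+1}\varphi(\gamma(H+1)/H)$. For large $H$ and small $\eta$, this is at most $dH(\varphi(\gamma)+\epsilon/2)$. Together with Step 1, this proves the theorem. ■

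## 8.2 Proof of Theorem 2

We first define weights used in all the algorithmic proofs. Given $R\subseteq V$, order $E[R]$ by a topological order of the tails, and put

$$w^F_e=h\big(\{e\}\ \big|\ F\cup\{e'\in E[R]:e'<e\}\big),\qquad w=w^\emptyset .$$

Submodularity and telescoping give three facts:

- **(W1)** $0\le w_e^F\le h(\{e\}\mid F)$, and $w^F_e$ does not increase as $F$ grows.
- **(W2)** $\sum_e(w_e^F-w_e^{F\cup T})=h(E[R]\mid F)-h(E[R]\mid F\cup T)\le h(T\mid F)$.
- **(W3)** $\sum_e w_e=f(R)$, and $h(T)\ge\sum_{e\in T}w_e$ for $T\subseteq E[R]$.

**Proof of Lemma 1.** Let $k\ge4$ be a large constant. Enumerate all affordable sets $B$ with $|B|\le k^3$. Record $B$, together with all zero-cost items, as a candidate. Set $\Delta'=\Delta-C(B)$, make the items of $B$ free, and delete all other items costing more than $\Delta'/k^2$.

Some choice of $B$ retains a feasible set $R'$ with $f(R')\ge(1-2/k)\mathrm{OPT}$. This is clear if an optimal set $R$ has at most $k^3$ items. Otherwise, split its $k^3$ most expensive items into $k$ equal groups. The edges touching some group have weight at most $2\,\mathrm{OPT}/k$. Remove that group from $R$, and let $B$ be the union of the other groups. By (W3), enough value remains. The removed group costs at most $\Delta'$, so each remaining item of $R$ outside $B$ costs at most $\Delta'/k^2$.

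Consider this $B$. If $\Delta'=0$, the recorded candidate suffices. Otherwise, every surviving edge is affordable. If $h_{\max}$ is the largest value of such an edge, then $h_{\max}/2\le f(R')\le|E|h_{\max}$. We may assume $h_{\max}>0$, and enumerate a number $O$ with $O\le f(R')\le(1+1/k)O$.

Next we show how to split a piece. Unfold it into a tree of the same price, by taking a spanning out-tree and sending every other edge to a new leaf copy of its head. Repeatedly choose a deepest vertex whose descendant edges have $c$-value at least $\Delta'/k$. Collect its branches until they reach that value, and cut them off as a piece rooted at that vertex. All resulting pieces have price at most $4\Delta'/k$. Paying again for their roots increases the total price by a factor of at most $1+1/k$. By subadditivity, one of them satisfies the finder's inequality with $\bar\gamma=\gamma/(1+1/k)$.

Start from $F=\emptyset$. While $h(F)<(1-1/e)O$, call the finder on $h(\cdot\mid F)$ with budget $\Delta'$ and $W=O-h(F)$. The instance stays in its class, $R'$ fulfills the promise, and the finder's parameters are polynomially bounded. Split its answer and add a good small piece to $F$. Stop instead if the sum of the prices would exceed $\Delta'$.

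Each round adds a new edge. A piece of price $p$ multiplies the remaining gap $O-h(F)$ by at most $e^{-\bar\gamma p/\Delta'}$. If the loop stops for lack of budget, it has spent at least $(1-4/k)\Delta'$. In either case, $h(F)\ge\varphi(\bar\gamma(1-4/k))\,O$. The endpoints of $F$ together with $B$ are affordable, and taking $k$ large finishes the proof. ■

Now let $R$ be the set in the finder's promise. For $u\in R$, define affine functions of a weight vector $w$ by $\beta_0=0$ and

$$A_k(u;w)=\sum_{(u,v)\in E[R]}\big(w_{uv}-\tau_kc_v+\beta_{k-1}(v;w)\big),$$

$$\beta_k(u;w)=(1-\eta)\beta_{k-1}(u;w)+\eta A_k(u;w).$$

**Lemma 4.** *For $k\le M$ and $u\in R$, the output $T$ of Grow$(u,k,F)$ satisfies $h(T\mid F)-\tau_{k+1}c(T)\ge\beta_k(u;w^F)$.*

**Proof.** We first check that the coefficient of each $w_e$ in $A_k(u;w)$ lies in $[0,1]$. All these coefficients are non-negative, and $\beta_k(v;w)$ involves only edges reachable from $v$. Let $B_k$ be the coefficient of $w_e$ in $\sum_{v\in R}\beta_k(v;w)$. The in-degree bound gives $B_k\le\theta B_{k-1}+\eta$, so $B_k\le1$ for $k\le M$. If $e$ leaves $u$, its coefficient in $A_k(u;w)$ is 1, by acyclicity. Otherwise it is at most $B_{k-1}$.

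We now use induction on $k$, the case $k=0$ being trivial. At the start of pass $k$, the quantity $h(T\mid F)-\tau_kc(T)$ is at least $\beta_{k-1}(u;w^F)$. Examining $(u,v)$ increases it by at least $\max\{s_v,0\}$, where $s_v$ is the left side minus the right side of the test in line 5.

The edge $(u,v)\in E[R]$ precedes all edges reachable from $v$, so adding it to the conditioning set does not change their weights. Let $T$ now denote the final output. Induction, (W1), (W2) and the coefficient bound give

$$\sum_{(u,v)\in E[R]}s_v\ \ge\ A_k(u;w^{F\cup T})\ \ge\ A_k(u;w^F)-h(T\mid F).$$

Since $\eta\le1/2$, we have $(1-\eta)\max\{s_v,0\}\ge\eta s_v$. Hence

$$
\begin{aligned}
h(T\mid F)-\tau_{k+1}c(T)&=(1-\eta)\big(h(T\mid F)-\tau_kc(T)\big)+\eta h(T\mid F)\\
&\ge(1-\eta)\beta_{k-1}(u;w^F)+\eta A_k(u;w^F).\qquad\blacksquare
\end{aligned}
$$

**Proof of Theorem 2.** Suppose the finder returns nothing. By Lemma 4, $\tau_{k+1}c_u-\beta_k(u;w)\ge0$ for all $u\in R$ and $k\le M$. Let $\Lambda_k$ be the sum of these quantities over $u\in R$. Their non-negativity and the in-degree bound give

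$$\Lambda_k\le(1-\eta)\Lambda_{k-1}-\eta f(R)+\eta d\Lambda_{k-1}\le\theta\Lambda_{k-1}-\eta W.$$

Thus $\Lambda_M\le\theta^M\tau_1\Delta-W=-\epsilon W<0$, a contradiction.

We therefore have a finder with parameter $(1-\epsilon)(1-\eta)^M/d$. For $d\ge2$, we have $\eta=(d^{1/M}-1)/(d-1)$, so $(1-\eta)^M\to d^{-1/(d-1)}$ as $M\to\infty$. For $d=1$, the limit is $1/e$. If $d\ge4/\epsilon^2$, then $M=2$ already gives $(1-\eta)^M\ge1-\epsilon$. Hence $M$ can be bounded in terms of $\epsilon$ alone. Apply Lemma 1 and rescale $\epsilon$. ■

## 8.3 Proof of Theorem 3

Let $R$ be the set in the finder's promise. For each $v\in R$, add enough complete branches of its dummy in-tree to give it exactly $d$ parents. Call the resulting set $R^+$, and give dummy edges weight zero. Padding preserves the properties of being a multitree and being reduced.

For a root $u\in R^+$, let $\mathcal P^*\subseteq\mathcal P$ contain the paths inside $R^+$, and let $Z^*\in\mathcal K$ be its indicator vector. We need two lemmas.

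**Lemma 5.** *Regard $\Phi$ as a function of the individual Poisson means $\nu_q=y_{|q|}z_q$. Then*

$$\frac{\partial\Phi}{\partial\nu_q}=D_q\prod_{u\prec p\prec q}\nu_p .$$

**Proof.** Signed measures on $2^E$ form a finite-dimensional commutative algebra, in which the product of two distributions is the law of the union of independent samples. Its unit is the point mass at $\emptyset$. Let $\mu_p$ be the law of $T_p$, and let $[e_p]$ be the point mass at $\{e_p\}$, or the unit if $p=u$. The compound Poisson formula is

$$\mu_p=[e_p]\exp\Big(\sum_{q:\,q^-=p}\nu_q(\mu_q-1)\Big).$$

Differentiating along the prefixes of $q$ gives

$$\frac{\partial\mu_u}{\partial\nu_q}=\Big(\prod_{u\prec p\prec q}\nu_p\Big)\Big(\prod_{p\prec q}\mu_p\Big)(\mu_q-1).$$

Integrating $h$ against both sides proves the lemma. ■

The next inequality is the core of the algorithm. It shows that $Z$ collects each optimal edge's weight at its full survival probability, up to a linear term that online optimization can remove.

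**Lemma 6.** *On a multitree, with $r=1$ and $g$ given by (2), every $Z\in\mathcal K$ satisfies*

$$\Phi(x,Z)\ \ge\sum_{p\in\mathcal P^*\setminus\{u\}}\alpha_{|p|}w_{e_p}\ +\ \langle g(Z),Z-Z^*\rangle. \tag{7}$$

**Proof.** The curve (1) is continuous and piecewise smooth, with $y(0)=0$, $y(x_1)=x$ and $0=t_1<\dots<t_L<x_1$. For $t>t_\ell$, differentiating (1) gives

$$y_1\cdots y_{\ell-1}\,\dot y_\ell=1. \tag{8}$$

At $t=t_\ell$ we have $y_\ell=0$, and $x_i-y_i=x_i\varphi(x_{i+1}-y_{i+1})$ for $i<\ell$. Consequently,

$$\int_{t_\ell}^{x_1}e^{t-x_1}dt=\varphi(x_1-t_\ell)=\varphi\big(x_1\varphi(x_2\cdots\varphi(x_\ell))\big)=\alpha_\ell. \tag{9}$$

Call a nontrivial path $q$ *active* at time $t$ if $t>t_{|q|}$. Abbreviate $\Phi(t)=\Phi(y(t),Z)$ and $D_q(t)=D_q(y(t),Z)$. Away from the times $t_\ell$, Lemma 5 and (8) give

$$\dot\Phi(t)=\sum_{q\text{ active}}Z_qD_q(t).$$

Sample $T_u$ and, independently, $T_q$ for every active $q\in\mathcal P^*$. Their union contains the edges $e_q$, which are distinct because the graph is a multitree. Add these sets in order of increasing path length. By submodularity, the increment due to $T_q$ is at most its marginal value given only the sets of its prefixes. Taking expectations and using (W3),

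$$\Phi(t)+\sum_{q\text{ active}}Z_q^*D_q(t)\ \ge\sum_{q\in\mathcal P^*\text{ active}}w_{e_q}.$$

The last two displays imply

$$\Phi(t)+\dot\Phi(t)\ \ge\sum_{q\in\mathcal P^*\text{ active}}w_{e_q}+\sum_{q\text{ active}}(Z_q-Z_q^*)D_q(t).$$

Multiply by $e^{t-x_1}$ and integrate over $[0,x_1]$. The left side becomes $\Phi(x,Z)$, since $\Phi(0)=0$. By (2) and (9), the right side becomes the right side of (7). ■

**Proof of Theorem 3.** Choose rates with $\mathrm{val}(x)/\mathrm{cost}(x)\ge(1-\epsilon)\gamma_d$. They depend only on $d$ and $\epsilon$. For $u\in R^+$, define

$$\sigma_u=\sum_{p\in\mathcal P^*\setminus\{u\}}\alpha_{|p|}w_{e_p}-\lambda\langle b,Z^*\rangle.$$

For $\ell\le L$, each item of $R$ ends exactly $d^\ell$ paths of length $\ell$ in $R^+$. For $1\le\ell\le L$, each edge of $E[R]$ ends exactly $d^{\ell-1}$ such paths. Therefore

$$\sum_{u\in R^+}\sigma_u=\mathrm{val}(x)f(R)-\lambda\,\mathrm{cost}(x)C(R)\ \ge\ \epsilon\,\mathrm{val}(x)W.$$

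Hence some root has $\sigma_u=\Omega(W/n)$. For this root, (7) gives

$$\Phi(x,Z)-\lambda\langle b,Z\rangle\ \ge\ \sigma_u+\langle g(Z)-\lambda b,\,Z-Z^*\rangle. \tag{10}$$

We use the regret bound for online gradient ascent [Zinkevich, 2003]. Suppose a closed convex set has diameter at most $\mathsf D$, and the update vectors $v^1,\dots,v^N$ have norm at most $\mathsf G$. With step size $\zeta=\mathsf D/(\mathsf G\sqrt N)$, the iterates satisfy

$$\frac1N\sum_{i=1}^N\langle v^i,Z^*-Z^i\rangle\le\frac{\mathsf D\mathsf G}{\sqrt N}$$

for every point $Z^*$ of the set, even if $v^i$ depends on $Z^i$.

Here $\mathsf D=\sqrt{|\mathcal P|}$ and $\mathsf G/W$ are polynomially bounded in the finder's parameters. The branching processes have polynomial expected size, and each sampled marginal lies in $[0,h(E)]$. We estimate (2) by also sampling $t$ uniformly. By Hoeffding's inequality and the regret bound, a polynomial $N$ makes the average regret plus the estimation error at most $\sigma_u/2$, with exponentially small failure probability.

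By (10), some iterate then satisfies

$$\mathbb E\big[h(T_u)-\lambda(c_u+c(T_u))\big]\ge\sigma_u/2.$$

The random variable is at most $h(E)$, so it is positive with probability at least $\sigma_u/(2h(E))$. Lines 5 and 6 therefore succeed with high probability. If the returned root is a dummy, its dummy edges form a path to one real item. Removing them leaves a piece with the same value and price.

This is a $(1-\epsilon)^2\gamma_d$-finder. Its answer can be checked, so stopping long runs and repeating gives polynomial time and exponentially small failure probability. Apply Lemma 1 and rescale $\epsilon$. ■

## 8.4 Proof of Theorem 4

**Proof.** The proof of Theorem 3 used the multitree property only through (7). The direction (3) is also polynomially bounded and can be estimated by sampling. It therefore suffices to prove (7) with $r=d$ and this direction.

*Concavity.* Fix an element of the coverage universe, and let $\pi_p$ be the probability that $T_p$ covers it. Suppose that all $z_p$ are positive. If $e_p$ covers the element, then $Z_p\pi_p=Z_p$. Otherwise,

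$$Z_p\pi_p=Z_p\,\varphi\Big(\frac1{Z_p}\sum_{q:\,q^-=p}x_{|q|}Z_q\pi_q\Big).$$

The function $(a,s)\mapsto a\varphi(s/a)$ is concave and increases in $s$. By induction from the longest paths, $Z_p\pi_p$ is concave in $Z$. Summing over the universe shows that $\Phi(x,Z)$ is concave.

Lemma 5 gives $\partial\Phi/\partial z_q=m_{|q|}Z_{q^-}D_q$. By the chain rule, the gradient in $Z$ is (3). Thus

$$\Phi(x,Z)\ge\Phi(x,Z')+\langle g(Z),Z-Z'\rangle$$

for positive $z,z'$. Both sides are continuous in $(z,z')$, so the inequality holds throughout $\mathcal K$.

We take $Z'=Z^*$. At this point the process stays in $R^+$, so (W3) gives $\Phi(x,Z^*)\ge\sum_e w_e\Pr[e\in T_u]$. It remains to bound these probabilities.

*Reaching an edge.* Fix $e\in E[R]$. Let $n_\ell(v)$ count the paths in $R^+$ that start at $v$, have length $\ell$, and end with $e$. We claim that a particle of generation $i$ whose type ends at $v$ produces $e$ among its descendants with probability at least

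$$\sum_{\ell=1}^{L-i}\frac{n_\ell(v)}{\rho_1\cdots\rho_\ell}P_{i,\ell}.$$

We use downward induction on $i$, the case $i=L$ being trivial. If $v$ is the tail of $e$, both the probability and the sum equal $\varphi(x_{i+1})$. Otherwise, induction bounds the probability below by

$$\varphi\Big(\sum_{\ell=2}^{L-i}\frac{n_\ell(v)}{d^{\ell-2}}\ \rho_\ell\,x_{i+1}P_{i+1,\ell-1}\Big).$$

The claim follows from concavity and $\varphi(0)=0$, provided that $\sum_{\ell\ge2}n_\ell(v)/d^{\ell-2}\le1$.

To verify this, walk backward in $R^+$ from the tail of $e$, moving to each parent with probability $1/d$ and stopping with any remaining probability. The sum is the expected number of children of $v$ visited. In a reduced DAG, no directed path contains two children of $v$, so the sum is at most 1.

Taking $i=0$ gives $\Pr[e\in T_u]\ge\sum_{p\in\mathcal P^*:\,e_p=e}\alpha_{|p|}$, which proves (7). ■

## 8.5 Proof of Theorem 5

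**Proof.** Let $r=1$. From $1/\varphi(t)=\frac12+\frac12\coth\frac t2$ we get

$$\frac1t+\frac12\ \le\ \frac1{\varphi(t)}\ \le\ \frac1t+\frac12+\frac t{12}. \tag{11}$$

*Upper bounds.* Iterating the left inequality gives $1/\alpha_\ell\ge1/m_\ell+\frac12\sum_{i=0}^{\ell-1}1/m_i$. By the Cauchy–Schwarz inequality, any $p_0,\dots,p_\ell$ with sum 1 satisfy

$$\alpha_\ell\le p_\ell^2m_\ell+2\sum_{i=0}^{\ell-1}p_i^2m_i.$$

For $\kappa,s\in(0,1)$ with $ds^2<1$, take

$$p_\ell=\kappa,\qquad p_0=(1-\kappa)s^{\ell-1},\qquad p_i=(1-\kappa)(1-s)s^{\ell-1-i}\quad(0<i<\ell).$$

Multiply by $d^{\ell-1}$, sum over $\ell$, and compare the coefficients of $d^im_i$. With $a=2(1-\kappa)^2/(1-ds^2)$, this gives

$$\gamma_d\le\max\big\{a,\ \kappa^2/d+a(1-s)^2\big\}.$$

Use $(\kappa,s)=(0.607,0.565)$ for $d=1$ and $(0.69,0.46)$ for $d=2$. For $d\ge3$, use $\big(\frac{2d-2}{2d-1},\frac1d\big)$, for which the maximum is $\frac{2(d-1)}{d(2d-1)}$.

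*Lower bounds.* For $d=1$, take $L=8$, $x_1=1.1$ and $x_2=\dots=x_8=0.58$. Then $\mathrm{val}(x)>1.5494$ and $\mathrm{cost}(x)<3.5856$.

For $d\ge2$, take all $x_i=1/d$. Then $\mathrm{cost}(x)=L+1$ and $\alpha_\ell=\varphi(\alpha_{\ell-1}/d)\le d^{-\ell}$, with $\alpha_0=1$. The right inequality in (11) gives

$$\frac1{d^\ell\alpha_\ell}\le1+\sum_{i\ge1}\Big(\frac{d^{-i}}2+\frac{d^{-2i}}{12}\Big)=1+\frac1{2(d-1)}+\frac1{12(d^2-1)}.$$

Letting $L\to\infty$ proves the lower bounds.

Finally, $1/\gamma_d>d+\frac12$ for every $d$, and $1/\gamma_d=d+\frac12+O(1/d)$. Applying (11) with $t=\gamma_d$ gives the statements about the threshold. ■
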